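# Approximating the Age of Information in Processor-Sharing Edge Servers in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ periodic clients that share an edge server, with identical exponential processing times, arbitrary clock offsets, and preemption of stale frames. Under Generalized Processor Sharing (GPS), the known analysis of the Age of Information (AoI) takes $O(N^38^N)$ operations. We give polynomial-time algorithms that compute the average AoI and the latency and Peak AoI (PAoI) distributions to an additive error $\varepsilon$. At every fixed load $\rho\ne1$, a deterministic algorithm uses a number of arithmetic operations polynomial in $N$ and $1/\varepsilon$. At every fixed $\rho>1$ and for every fixed $k$, error $N^{-k}$ is reached in $N(\log N)^{O(1)}$ operations, and a closed form has error $O(1/N)$. A randomized polynomial-time algorithm covers all bounded loads, including $\rho=1$. The closed form also gives the best and worst offsets for an overloaded server, up to $O(1/N)$.

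*Index Terms:* Age of Information, edge computing, processor sharing, mean field expansion.

## I. Introduction

Vehicles and headsets that offload their sensor frames to an edge server act on the latest result that they have received. The AoI [2] measures how old that result is, and the upper percentiles of the PAoI measure how old it can become. Dimensioning a server requires both quantities for each client that shares it.

Chiariotti [1] studied this problem for periodic clients under GPS and First In First Out (FIFO) service. That work gives closed forms for synchronized clients, and obtains the latency and PAoI distributions for general offsets from a Markov chain. Under GPS, the chain has up to $N2^N$ states, because it must record which clients are waiting, and the calculation takes $O(N^38^N)$ operations. The average AoI is approximated by a perturbed diagonalization.

In this work, we keep the model of [1] and remove the exponential cost, in exchange for a prescribed additive error $\varepsilon$. Our contributions hold for arbitrary offsets:

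- We give a deterministic fully polynomial approximation scheme for GPS at every fixed load $\rho\neq1$. At fixed $\rho>1$, any inverse polynomial error is reached in nearly linear time. By comparison, the cost of plain simulation grows as $\varepsilon^{-2}$.
- We show that inverse polynomial error remains achievable in deterministic polynomial time for bounded loads with $|\rho-1|\ge N^{-1/7}$. A randomized polynomial-time algorithm covers the remaining window.
- For fixed $\rho>1$, we derive a closed form with error $O(1/N)$. To this accuracy, it proves that synchronization is the worst case for GPS, as observed numerically in [1].
- We give an exact expression for the average AoI under both policies.

Sec. II reviews related work, and Sec. III describes the model. Sec. IV and Sec. V treat synchronized and batch generation, Sec. VI draws design conclusions, and Sec. VII lists the open problems.

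## II. Related Work

The closest work is [1], and we are not aware of a later improvement of its complexity. The average AoI under processor sharing is studied in [3] for Poisson sources. For a periodic source, Champati et al. [4] express age violations through the first packet generated after a given instant, and Lemma 1 below is a version of that idea. Fluid limits for processor sharing with deadlines and renewal arrivals are derived in [5]. The virtual time that we use goes back to the analysis of GPS in [6].

Our method for $\rho>1$ belongs to the family of refined mean field approximations [7]. For heterogeneous objects, Allmeier and Gast [8] prove errors $O(1/N)$ and $O(1/N^2)$ over finite horizons. They note that the next order involves on the order of $N^4$ variables, and they do not analyze it. Ying [9] gives first- and second-order results in steady state. Schmidhuber and Zlokapa [10] obtain polynomial-time algorithms for mean field models in physics by iterating a truncated moment recursion.

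These results do not cover our system, which has periodic resets and rates that are singular at the empty state. We need to control orders growing up to a constant fraction of $N$, and to evaluate each fixed order in nearly linear time. For the latter, we borrow the idea behind quasiseparable matrices [11]. Our mixing bound uses path coupling [12].

## III. System Model

We measure time in frame periods. The $N$ clients form $B$ batches. Each of the $N_b$ clients in batch $b$ generates a frame at the times $\phi_b+\mathbb Z$, where $0=\phi_1<\dots<\phi_B<1$. The intervals between consecutive generation instants are called *gaps*. Processing times at full capacity are independent and exponential with rate $\mu$. A frame is dropped if it is unfinished when its client generates the next one. The load is $\rho=N/\mu$, and we write $a=1/\rho$.

Let $x_i(t)$ indicate that client $i$ has an unfinished frame, and let $X=\sum_{i=1}^Nx_i$. Paths are right-continuous. One frame is completed at each point of a Poisson process $\Pi$ of rate $\mu$, unless the server is empty. GPS completes a uniformly chosen frame, while FIFO completes the oldest one, each batch being ordered at random. A period without Poisson points fills the server from any state, so there is a unique periodic steady state, which we assume throughout.

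We tag a client $n$ and shift time so that it belongs to batch 1. Let $R$ be the first time after 0 at which *any* frame of client $n$ is completed, and let $S(t)=\mathbb P(R>t)$. This function determines the success probability $\sigma$, the latency distribution $P_T$ of delivered frames, the law of the PAoI $\Psi$ (the age just before a delivery), and the average AoI $\bar\Delta$.

**Lemma 1.** Under either policy, $\sigma=1-S(1)$ and

$$P_T(t)=\frac{1-S(t)}{\sigma}\ \ (0\le t\le1),\qquad \mathbb P(\Psi>1+t)=\frac{S(t)-S(t+1)}{\sigma}\ \ (t\ge0),\qquad \bar\Delta=\frac12+\int_0^\infty S(t)\,dt. \tag{1}$$

*Proof.* The frame generated at 0 is delivered exactly when $R<1$, and its latency is then $R$.

Let $R_j$ be the analogue of $R$ measured from the integer time $j$. If the frame generated at $-1$ is delivered, the next peak is $1+R$. Moreover,
$$\mathbb P(R_{-1}<1,R>t)=\mathbb P(R>t)-\mathbb P(R_{-1}>1+t)=S(t)-S(t+1).$$

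Finally, the age at $t\in[0,1)$ is $t+\#\{j\ge0:R_{-j}>t+j\}$. Its mean is $t+\sum_{j\ge0}S(t+j)$, which we integrate over $[0,1)$. ∎

Under GPS, each unfinished frame is served at rate at least $a$, so

$$S(t+u)\le S(t)e^{-au}\qquad(t,u\ge0). \tag{2}$$

We assume that $\rho\le\rho_0$ for an arbitrary constant $\rho_0>1$, on which all constants may depend. For $0<\varepsilon<1/2$, an *$\varepsilon$-solution* is an explicit piecewise formula $\hat S$ with $\sup|\hat S-S|\le\varepsilon$ and $\int_0^\infty|\hat S-S|\le\varepsilon$. Since $\sigma\ge1-e^{-1/\rho_0}$, it gives every quantity in (1) within $O(\varepsilon)$. By (2), it is enough to approximate $S$ within $\varepsilon'$ on $[0,H]$ and to set $\hat S=0$ afterwards, where

$$H=\lceil\rho_0\ln(2\rho_0/\varepsilon)\rceil,\qquad \varepsilon'=\varepsilon/(2H).$$

We count real arithmetic operations, comparisons, exponentials and logarithms at unit cost.

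## IV. Analysis: Synchronized Frame Generation

If $B=1$, the system restarts in every period, and all clients are equally likely to be served. For integers $j\ge0$ and $t\in[0,1]$, we then have

$$S(t)=\mathbb E\left[\left(1-\frac{\Pi(0,t]}{N}\right)^+\right],\qquad S(j+t)=S(1)^jS(t). \tag{3}$$

Together with Lemma 1, this recovers the synchronized results of [1]. For fixed $\rho>1$, the Poisson tail bound gives $S(t)=1-at+e^{-\Omega(N)}$ on $[0,1]$, and hence $\bar\Delta=\rho+e^{-\Omega(N)}$. This will be our benchmark in Sec. VI.

## V. Analysis: Batch Frame Generation

For general offsets, consider the chain of [1] just before the integer times, with stationary law $\alpha$. Let $M$ be its one-period transition matrix restricted to the event that the tagged frame fails. Let $\beta(t)$ be the vector of conditional probabilities of $R>t$, for $t\in[0,1]$. The Markov property gives

$$S(j+t)=\alpha M^j\beta(t). \tag{4}$$

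Under GPS, evaluating (4) on $[0,H]$ takes $2^{O(N)}H$ operations. Our main result avoids this cost.

**Theorem 1.** Consider GPS with load $\rho\le\rho_0$, any offsets, and any client.

**(a)** For each fixed $\rho\ne1$, a deterministic algorithm finds an $\varepsilon$-solution in $(N/\varepsilon)^{C(\rho)}$ operations.

**(b)** For each fixed $\rho>1$ and $k\geq1$, a deterministic algorithm finds an $N^{-k}$-solution in $O(N(\log N)^{C(k)})$ operations. For each fixed $\rho<1$, an $e^{-\Omega(N)}$-solution takes $O(BN^2)$ operations.

**(c)** For each fixed $k\geq1$, a deterministic algorithm finds an $N^{-k}$-solution in $N^{O(k)}$ operations, uniformly over $|\rho-1|\ge N^{-1/7}$.

**(d)** For every $\rho\le\rho_0$, a randomized algorithm finds an $\varepsilon$-solution with probability at least $0.99$ in $O(N^3\varepsilon^{-2}\log^3(N/\varepsilon))$ operations.

The next three subsections prove the theorem.

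### A. GPS Operation in Overload

Let $\rho>1$, $q=1-a$, and $W=\ln(1/q)$. We first construct a deterministic trajectory, and then compute the moments of the deviation from it.

#### 1) The fluid trajectory

Set $D_b=\sum_{b'<b}N_{b'}-N\phi_b$. Let $\kappa>-\min_bD_b$ solve

$$P(\kappa):=\prod_{b=1}^B\frac{\kappa+D_b}{\kappa+D_b+N_b}=q. \tag{5}$$

The root is unique, as $P$ increases from 0 to 1. We treat it as exact for now, and account for its computation in Sec. V-C. Define the 1-periodic function $\bar X$ and the virtual time $v$ by

$$\bar X(t)=a\Big(\kappa+\sum_{b:\phi_b\le t}N_b-Nt\Big)\quad(0\le t<1),\qquad v(t)=\int_0^t\frac{\mu\,ds}{\bar X(s)}. \tag{6}$$

In a gap, $\bar X$ is a constant multiple of $e^{-v}$. Hence (5) says that $v(t+1)-v(t)=W$.

Let $g_i(t)$ be the last generation instant of client $i$ up to time $t$, and put $p_i(t)=e^{v(g_i(t))-v(t)}\in(q,1]$. Both $\sum_{i=1}^Np_i$ and $\bar X$ decay as $e^{-v}$ in gaps and jump by $aN_b$ at batch $b$. Their difference is periodic and shrinks by the factor $q$ in each period, so it vanishes. Therefore

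$$\sum_{i=1}^Np_i=\bar X,\qquad qN\le\bar X\le N,\qquad a\le v'\le a/q. \tag{7}$$

To follow the tagged client, we add the coordinates
$$x_0(t)=\mathbb 1\{0\le t<R\},\qquad p_0(t)=\mathbb 1\{t\ge0\}e^{-v(t)}.$$
They are not counted in $X$ or $\bar X$, and $x_0\le x_n$. Vectors are now indexed by $0,\dots,N$, with unit vectors $e_i$. We write

$$y=x-p,\qquad \pi=p/\bar X,\qquad \mathbf 1=(0,1,\dots,1),\qquad Y=\langle\mathbf 1,y\rangle=X-\bar X,$$

and read $1/X$ as 0 when $X=0$. For $t\ge0$, we have $S(t)=p_0(t)+\mathbb E y_0(t)$.

Client $i$ is served at rate $\bar Xx_i/X$ per unit of virtual time. In a gap, we thus have the exact equation

$$dy_i=\Big(-y_i+\frac{x_i}{X}Y\Big)dv+d\mathcal M_i, \tag{8}$$

where $\mathcal M_i$ is the compensated martingale of the downward jumps of $x_i$. This equation also holds when $X=0$. For $i\ge1$, $y_i$ is reset to 0 when client $i$ generates a frame.

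**Lemma 2.** For $1\le K\le N$, every $t$, and every $c\in\mathbb R^{N+1}$,
$$\|\langle c,y(t)\rangle\|_{L^K}\le3q^{-1}\sqrt{NK}\,\|c\|_\infty .$$

*Proof.* Take $\|c\|_\infty\le1$, and first assume $c_0=0$. Solving (8) from $g_i(t)$ to $t$ and summing over $i$ gives

$$|\langle c,y(t)\rangle|\le|U|+\int_{t-1}^te^{v(s)-v(t)}|Y(s)|\,dv(s),\qquad U=\sum_{i\ge1}c_i\int_{g_i(t)}^te^{v(s)-v(t)}d\mathcal M_i(s).$$

The variable $U$ is the final value of a martingale on $[t-1,t]$ with jumps of size at most 1 and total jump rate at most $\mu<N$. Hence $\mathbb Ee^{\lambda U}\le e^{N\lambda^2}$ for $|\lambda|\le1$. Using $|U|^K\le(K/(e\lambda))^Ke^{\lambda|U|}$ with $\lambda=\sqrt{K/N}$, we get $\|U\|_{L^K}\le2\sqrt{NK}$.

The kernel in the integral has mass $1-q$. Taking $c=\mathbf 1$ therefore gives $\sup_t\|Y(t)\|_{L^K}\le2\sqrt{NK}/q$, and the same bound then follows for $c$. Coordinate 0 adds at most 1. ∎

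#### 2) The moment equations

For $s\le t$, define $c(s)=G(s,t)c$ by $c(t)=c$ and the backward equation

$$\frac{dc}{dv}=c-\langle c,\pi\rangle\mathbf 1 \tag{9}$$

in gaps. When client $i\geq1$ generates a frame at time $g\le t$, we set $c_i(g^-)=0$ and leave the other coordinates unchanged. With this rule, $\langle c(s),y(s)\rangle$ does not jump at generation instants.

We use the weights $w_0=1$ and $w_i=1-q/(2p_i)\in[1/2,1]$ for $i\ge1$, and the norms $\|c\|_s=\max_i|c_i|/w_i(s)$. These satisfy $\|c\|_\infty\le\|c\|_s\le2\|c\|_\infty$.

**Lemma 3.** If $qN\ge4$, then $\|G(s,t)c\|_s\le e^{-q(v(t)-v(s))/4}\|c\|_t$.

*Proof.* In the backward variable $u=v(t)-v(s)$, (9) reads $dc/du=-c+\langle c,\pi\rangle\mathbf 1$, which preserves the coordinatewise order. For $i\ge1$, we have $dw_i/du=1-w_i$. By (7),

$$\langle w,\pi\rangle=1-\frac{qN/2-p_0}{\bar X}\le1-\frac q4 .$$

It follows that $e^{-qu/4}w$ is a supersolution in every coordinate. At a generation instant, the only weights that jump belong to coordinates that are set to zero. The bound $|c_i(s)|\le\|c\|_te^{-qu/4}w_i(s)$ thus propagates backward. ∎

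Now let
$$h(c)=\frac{\langle c,x\rangle}{X}-\langle c,\pi\rangle,\qquad \hat c=c-\langle c,\pi\rangle\mathbf 1.$$
Direct substitution gives $h(c)(1+Y/\bar X)=\langle\hat c,y\rangle/\bar X$. Iterating this identity, for every $j\ge0$,

$$h(c)=\sum_{l=1}^{j}\frac{\langle\hat c,y\rangle(-Y)^{l-1}}{\bar X^l}+h(c)\Big(-\frac Y{\bar X}\Big)^{j}. \tag{10}$$

Since $x_0\le X$ and $p_0\le\bar X$, we also have

$$|\langle c,\pi\rangle|\le2\|c\|_\infty,\qquad|h(c)|\le4\|c\|_\infty,\qquad\|\hat c\|_s\le6\|c\|_\infty,\qquad\|\mathbf 1\|_s\le2. \tag{11}$$

Consider the moments $m_d(t)[c_1,\dots,c_d]=\mathbb E\prod_{r=1}^d\langle c_r,y(t)\rangle$. Propagate each $c_r$ backward from $t$, and let $\eta_r(s)=\langle c_r(s),y(s)\rangle$. By (8) and (9), the drift of $\eta_r$ in virtual time is $Yh(c_r(s))$.

A completion for client $i$ decreases $\eta_r$ by $c_{r,i}$, plus $c_{r,0}$ if $i=n$ and $x_0=1$. For $J\subseteq\{1,\dots,d\}$, we accordingly define the vector $c_J$ by

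$$c_{J,i}=\prod_{r\in J}c_{r,i}\quad(i\ge1),\qquad c_{J,0}=\prod_{r\in J}(c_{r,n}+c_{r,0})-\prod_{r\in J}c_{r,n}.$$

For any integer $L\ge1$, Dynkin's formula then gives

$$m_d(t)[c_1,\dots,c_d]=\mathbb E\prod_r\eta_r(t-L)+\int_{t-L}^t\mathbb E\,\Gamma\,dv(s), \tag{12}$$

$$\Gamma=\sum_rYh(c_r)\prod_{r'\ne r}\eta_{r'}+\bar X\sum_{|J|\ge2}(-1)^{|J|}\big(\langle c_J,\pi\rangle+h(c_J)\big)\prod_{r\notin J}\eta_r, \tag{13}$$

where everything in (13) is evaluated at time $s$.

#### 3) A closed form

**Theorem 2.** For each fixed $\rho>1$, there is a constant $C$ such that, for all $N$, all offsets, and all $t\ge0$,

$$|S(t)-e^{-v(t)}|\le\frac CNe^{-at/2},\qquad\text{where}\quad e^{-v(t)}=\frac{\bar X(t)}{\bar X(0)}\prod_{0<g\le t}\frac{\bar X(g^-)}{\bar X(g)} \tag{14}$$

and the product runs over the distinct generation instants. In particular,
$$\bar\Delta=\tfrac12+\rho\int_0^1e^{-v(t)}dt+O(1/N).$$

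*Proof.* By (2) and (7), both functions are at most $e^{-at}$, so we may assume that $N$ is large. We use Lemma 2, (10) with $j=1$, and the inequality $1/X\le2/\bar X+4Y^2/\bar X^2$. In each fixed $L^r$, and for bounded $c$, they give

$$\langle c,y\rangle=O(\sqrt N),\qquad h(c)=O(1/\sqrt N),\qquad1/X=O(1/N).$$

Lemma 3 and (12), with $d=1$ and $L\to\infty$, then yield $\mathbb E\langle c,y(0)\rangle=O(1)$.

For $s\in[0,t]$, let $z=e^{v}x_0$, $c(s)=G(s,t)\mathbf 1$, and $\eta=\langle c(s),y(s)\rangle$. Note that $c_0(s)=0$ and that $c(s)$ is bounded. In virtual time, $z$ has drift $zY/X$, and $z\eta$ has drift

$$z\left[\frac{Y\eta}{X}+Yh(c)+\frac{\bar Xc_n}{X}\right].$$

The bracket is $O(1)$ in $L^2$, and $\|x_0(s)\|_{L^2}\le e^{-as/2}$. By the Cauchy–Schwarz inequality and (7),

$$\mathbb E[x_0(t)Y(t)]=e^{-v(t)}\mathbb E\eta(0)+\int_0^te^{v(s)-v(t)}O(e^{-as/2})\,dv(s)=O(e^{-at/2}).$$

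Since $x_0Y/X=(x_0Y-x_0Y^2/X)/\bar X$, it follows that $\mathbb E[x_0Y/X](s)=O(e^{-as/2}/N)$. Integrating the drift of $z$ gives

$$S(t)-e^{-v(t)}=\int_0^te^{v(s)-v(t)}\,\mathbb E[x_0Y/X](s)\,dv(s)=O(e^{-at/2}/N).$$

The average AoI follows from (1) and $e^{-v(t+1)}=qe^{-v(t)}$. ∎

#### 4) Truncation at an arbitrary order

Fix an order $K\ge1$, and consider $d\le K$. In (13), each $h$ multiplies a product of $d'$ linear forms in $y$, where $d'=d$ or $d'=d-|J|$. We expand it by (10) with $j=K-d'$ and discard the last term. The result $\Gamma_K$ is a polynomial in $y$ of degree at most $K$, with deterministic coefficients. It is symmetric and multilinear in $c_1,\dots,c_d$.

Let $u=(u_1,\dots,u_K)$ be a time-dependent family of symmetric multilinear forms, where $u_d$ has $d$ arguments. Treating these forms as moments defines a linear functional $\mathbb E_{u(s)}$ on polynomials of degree at most $K$, with $\mathbb E_{u(s)}1=1$. We define the affine map

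$$(\mathcal Tu)_d(t)[c_1,\dots,c_d]=\int_{t-L}^t\mathbb E_{u(s)}\Gamma_K\,dv(s). \tag{15}$$

The algorithm applies this map $K$ times, starting from zero, and returns

$$\hat S(t)=e^{-v(t)}+(\mathcal T^K0)_1(t)[e_0].$$

**Lemma 4.** If $\omega:=\big(K/(q^6N)\big)^{1/4}\le1/120$, then for all $t\ge0$,

$$|S(t)-\hat S(t)|\le N\big((60\omega)^K+q^{qL/4}\big). \tag{16}$$

*Proof.* The hypothesis implies $K\le N$ and $qN\ge4$. Put $\theta=q^2N\omega$, so that

$$\theta/\bar X\le q\omega,\qquad NK/\theta^2=q^2\omega^2,\qquad2K\le\theta,\qquad3\sqrt{NK}/q=3\omega\theta .$$

In particular, for $d\le K$,

$$N\sum_{j\ge2}\binom dj\Big(\frac2\theta\Big)^j\le N\Big(\frac{2d}\theta\Big)^2\le4dq^2\omega^2. \tag{17}$$

Define $\|u\|_*$ as the supremum of $\theta^{-d}|u_d(t)[c_1,\dots,c_d]|$ over all $t$, $1\le d\le K$, and $\|c_r\|_t\le1$. Lemma 2 and Hölder's inequality give $\|m\|_*\le1$.

We bound the integrands below assuming $\|c_r(s)\|_s\le1$, which implies $\|c_J\|_\infty\le2^{|J|}$. By multilinearity and Lemma 3, integration over $s$ then contributes a factor of at most
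$$\int_0^\infty e^{-qdz/4}\,dz=\frac4{qd}.$$

*Contraction.* Suppose that $\|u-u'\|_*\le1$. The functional $\mathbb E_u-\mathbb E_{u'}$ vanishes on constants. On a product of $d'\geq 1$ linear forms, it is at most $\theta^{d'}$ times the product of their norms. By (11), the truncated expansion of $h(c)$ therefore contributes a factor of at most

$$6\|c\|_\infty\sum_{l\ge1}2^{l-1}(q\omega)^l\le7q\omega\|c\|_\infty .$$

The first sum in (13) thus contributes at most $14dq\omega\,\theta^d$. By (17), the second contributes at most
$$(2+7q\omega)\,4dq^2\omega^2\theta^d\le dq\omega\,\theta^d.$$
After integration, and rescaling by linearity, we obtain

$$\|\mathcal Tu-\mathcal Tu'\|_*\le60\omega\,\|u-u'\|_*. \tag{18}$$

*Consistency.* Each discarded term contains $h$ times a product of $d'$ linear forms times $(-Y/\bar X)^{K-d'}$. By Lemma 2 and Hölder's inequality, the last two factors together have expected absolute value at most
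$$(3\omega\theta)^K\bar X^{d'-K}\le(3\omega)^K\theta^{d'}.$$
Using (11) and (17), we get

$$\mathbb E|\Gamma-\Gamma_K|\le(4d+16dq^2\omega^2)(3\omega)^K\theta^d\le5d(3\omega)^K\theta^d .$$

By Lemmas 2 and 3, the first term in (12) is at most $\theta^dq^{qL/4}$. Hence

$$\|m-\mathcal Tm\|_*\le\frac{20}{q}(3\omega)^K+q^{qL/4}. \tag{19}$$

Since $60\omega\le1/2$, iterating (18) and (19) yields

$$\|m-\mathcal T^K0\|_*\le(60\omega)^K+2\|m-\mathcal Tm\|_*\le\frac3q(60\omega)^K+2q^{qL/4}.$$

Evaluating at $d=1$ and $c_1=e_0$, and using $\theta\le q^2N/120$, proves (16). ∎

#### 5) Polynomial-time evaluation

We take $L=\max\{H,\lceil4\ln(2N/\varepsilon')/(qW)\rceil\}$, so that the second term in (16) is at most $\varepsilon'/2$. Only times in $[-KL,L]$ are needed to obtain $\hat S$ on $[0,H]$.

All the integrals can be computed exactly. In a gap, $\pi$ is constant, and by (9) so is $\langle c(s),\pi\rangle$. For $s\le t$ in the same gap, we then have

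$$G(s,t)c=e^{v(s)-v(t)}c+\big(1-e^{v(s)-v(t)}\big)\langle c,\pi\rangle\mathbf 1 .$$

By induction, each entry of each iterate is, on each gap, an *exponential polynomial*: a linear combination of terms $v^je^{lv}$ with integers $0\le j\le K$ and $|l|=O(K^2)$.

A family $u$ is stored through its values on the $D=\binom{N+1+K}{K}$ monomials of degree at most $K$. To apply $\mathcal T$, we split (15) into gaps, expand the products of linear forms, and integrate term by term. There are at most $2^K\le D$ sets $J$, and $N\le D$. The total cost is thus polynomial in $D$ and $L$.

*Proof of Theorem 1(a) for $\rho>1$.* Let $\lambda=60^4/q^6$. For $K\le N/\lambda^2$, we have $60\omega\le(K/N)^{1/8}\le1/60$. Choose the smallest $K$ in this range with $N(K/N)^{K/8}\le\varepsilon'/2$. Lemma 4 gives error at most $\varepsilon'$, and the minimality of $K$ gives

$$D\le(3eN/K)^K\le(N/K)^{2K}\le N^2(2N/\varepsilon')^{16}.$$

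If there is no such $K$, then either $N<\lambda^2$ or $2^{\lfloor N/\lambda^2\rfloor/8}<2N/\varepsilon'$. In both cases, $2^{O(N)}\le(N/\varepsilon)^{C(\rho)}$, and we use (4). ∎

*Proof of Theorem 1(c) for $\rho>1$.* Here $q\ge N^{-1/7}/\rho_0$ and $W\ge1/\rho_0$. For $K=28\lceil k+2\rceil$, we have $\omega=O(N^{-1/28})$, so the first term in (16) is $O(N^{-k-1})$. Both $D$ and $L$ are $N^{O(k)}$. The bounded values of $N$ for which this is insufficient are handled by (4). ∎

#### 6) Evaluation in nearly linear time

*Proof of Theorem 1(b) for $\rho>1$.* Take $K=4\lceil k+2\rceil$. Then $L=O(\log N)$, and (16) is at most $\varepsilon'$ for large $N$. We show how to compute the iterates without listing their entries.

Write each time in $[-KL-1,L+1]$ as an integer *layer* plus a *phase* in $[0,1)$. We place indices and times on one ordered line. Index 0 comes first, followed by the clients in order of phase, with ties broken by label. A time is placed according to its phase, after any clients with the same phase.

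Consider functions of a bounded number of index and time variables. We call such a function *separable* if it is given as a sum of $(\log N)^{O(1)}$ terms of the following form: the indicator of one ordering of the variables on this line, ties allowed, times a product of one-variable factors. For an index, a factor is an arbitrary table. For a time, it is an exponential polynomial of bounded degree on each gap. Each factor occupies $O(N\log N)$ numbers.

*Closure.* Sums and products of separable functions are separable. So is the result of summing over an index or integrating over a time against $dv$. To see this, consider a single term.

- An index tied to another index is merged with it.
- A time tied to another time contributes zero to the integral.
- Otherwise, the variable ranges between its two neighbors in the ordering, or the ends of the line. The result is a difference of two values of one cumulative sum or integral, taken over all layers. Each value is an admissible factor for the corresponding neighbor.

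Each of these operations costs $N(\log N)^{O(1)}$.

*The propagator is separable.* By duality, $G_{ij}(s,t)=\bar y_j(t)$, where $\bar y(s)=e_i$ and
$$d\bar y/dv=-\bar y+\pi\bar Y,\qquad \bar Y=\langle\mathbf 1,\bar y\rangle,$$
with each client's coordinate reset to zero at its generation instants. Let $\zeta(t)=\int_s^t\bar Y\,dv/\bar X$ for $t\ge s$, and $\zeta(t)=0$ for $t<s$. Let $g$ be the first generation instant of $i$ after $s$, with $g=\infty$ if $i=0$, and put $g_0(t)=0$. Solving for each coordinate gives

$$G_{ij}(s,t)=\delta_{ij}e^{v(s)-v(t)}\mathbb 1\{t<g\}+p_j(t)\big(\zeta(t)-\zeta(g_j(t))\big). \tag{20}$$

If $i=0$, then $\zeta=0$. For $i\ge1$, the pair $(\bar Y,\zeta)$ obeys two linear rules:

- In a gap, $\bar Y$ is constant, and $\zeta$ increases by $\bar Y$ times the increment of $1/\bar X$.
- When batch $b$ is generated at time $t$, $\bar Y$ decreases by $qN_b(\zeta(t)-\zeta(t-1))$.

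In addition, $\bar Y$ receives an impulse $1$ at time $s$ and an impulse $-e^{v(s)-v(g)}$ at time $g$. Let $Z(u,t)$ be the value of $\zeta(t)$ produced under these rules by a unit impulse at $u$. Then

$$\zeta(t)=Z(s,t)-e^{v(s)-v(g)}Z(g,t). \tag{21}$$

To compute $Z$, stack the pairs $(\bar Y,\zeta)$ of all layers at phase $\phi$ into a vector $\xi(\phi)$ of dimension $O(\log N)$. Both rules act on $\xi$ by unipotent matrices. Their product $\Phi(\phi)$, taken from phase $0^-$ to $\phi$, is therefore invertible. On each gap, $\Phi$ and $\Phi^{-1}$ are affine in $1/\bar X$, and they can be tabulated in $O(N\log^3N)$ operations.

Let $\Sigma$ move each layer to the next one, filling the lowest with zeros, so that $\xi(0^-)=\Sigma\xi(1^-)$. The matrix $A=\Sigma\Phi(1^-)$ is strictly block triangular, so $I-A$ is invertible. For an impulse at phase $\phi'$ in the coordinate with unit vector $e$, we obtain

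$$\xi(\phi)=\Phi(\phi)\big[(I-A)^{-1}A+\mathbb 1\{\phi\ge\phi'\}I\big]\Phi(\phi')^{-1}e .$$

This shows that $Z$ is separable. Once the layers of $s,t$ and the ordering of $i,j,s,t$ are fixed, the finite instants $g$ and $g_j(t)$ are known integers plus the phases of $i$ and $j$. Hence (20) and (21) show that $G$ is separable.

*The iterates are separable.* The same reasoning applies to $\pi$, to the powers of $\bar X$, and to the indicator of $t-L\le s\le t$. By (10), (13) and (15), the entries of $\mathcal Tu$ are obtained from these functions, $G$, Kronecker deltas, and the entries of $u$ by a bounded number of the operations above. Since $K$ is fixed, we can compute $\hat S$ in $N(\log N)^{C(k)}$ operations, up to a constant depending on $\rho$ and $k$. The output is an exponential polynomial on each gap, so its integral against $dt=\bar X\,dv/\mu$ is also explicit. ∎

### B. GPS Operation in Underload

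For $\rho<1$, frames are rarely dropped, and it is enough to count them. Consider an auxiliary GPS queue that is empty at time $-1$, receives the frames generated in $(-1,1)$, and never drops any. For $t<1$, let $\hat S(t)$ be the probability that this queue has not completed the tagged frame of time 0 by time $t$. Set $\hat S(t)=0$ for $t\ge1$.

This queue holds at most $2N$ frames. If it holds $l$ frames, including the tagged one, then $j<l$ Poisson points in a gap leave the tagged frame unfinished with probability $(l-j)/l$. Propagating the law of the count across the gaps gives $\hat S$ in $O(BN^2)$ operations.

**Lemma 5.** Let $\rho<1$, $I_a=a-1-\ln a$, and $\delta=2B/(e^{NI_a}-1)$. Then $\sup|\hat S-S|\le\delta$ and $\int|\hat S-S|\le2\delta$.

*Proof.* Let $s\le0$ be the start of the busy period of the real system that contains time 0. It is almost surely finite, since $\mu>N$. If this busy period covers $[s,s+j)$ for an integer $j\ge1$, then $\Pi(s,s+j)<jN$. For a deterministic $s$, the Chernoff bound shows that this has probability at most $e^{-jNI_a}$.

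There are $B$ possible starts in each period. We use $j=1$ for $s\in(-1,0]$, and the value $j$ for $s\in(-j-1,-j]$. The probability that the busy period covers $[s,s+1)$ is then at most
$$Be^{-NI_a}+B\sum_{j\ge1}e^{-jNI_a}\le\delta.$$
Outside this event, we have $s>-1$, no frame is dropped during the busy period, and $R<1$.

Drive both queues by $\Pi$, and let them serve the same frame whenever they hold the same frames. Frames generated after $-1$ cannot be dropped before 0. On $[-1,0)$, the number of such frames in the real system is therefore at least the auxiliary count. Outside the exceptional event, both queues are thus empty at $s^-$, and they agree until the busy period ends.

This proves that $|\hat S-S|\le\delta$ on $[0,1)$ and that $S(1)\le\delta$. Inequality (2) controls the tail. ∎

This proves Theorem 1(b) for $\rho<1$. Part (c) follows because $NI_a=\Omega(N^{5/7})$ in its range. For part (a), we use $\hat S$ if $2\delta\le\varepsilon$. Otherwise, $e^{NI_a}<1+4N/\varepsilon$, and (4) takes polynomial time.

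### C. GPS Operation at Any Load

**Lemma 6.** For any load and offsets, the laws of two copies of the system, started in arbitrary states, are within $N(1-1/(2N))^j$ in total variation after $j(6N+2)$ periods.

*Proof.* By the triangle inequality, it suffices to prove the bound without the factor $N$ for states that differ in one client. We run the larger copy, and obtain the smaller one by deleting a *marked* frame. When the marked frame is completed, the mark moves to a uniformly chosen remaining frame, or disappears if there is none. It also disappears when its frame is dropped.

At a Poisson point, each frame of the smaller copy is then removed with probability
$$\frac1X+\frac1{X(X-1)}=\frac1{X-1},$$
as required. The copies agree once the mark has disappeared.

Consider the last $l=6N+1$ periods of a block of $6N+2$. If the larger copy neither empties nor drops a frame in these periods, they contain between $(l-1)N$ and $(l+1)N$ Poisson points. A Poisson variable takes the value $r$ with probability at most $(2\pi r)^{-1/2}$. This event thus has probability at most
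$$\frac{2N+1}{\sqrt{12\pi N^2}}<\frac12.$$

Now condition on the path of the larger copy. If it empties, the mark disappears. Suppose instead that it drops a frame $F$ at time $t$, so that $F$ was present throughout $[t-1,t)$. By time $t$, the frame that carried the mark at $t-1$ is either dropped or completed. In the first case, the mark disappears. In the second, it moves to $F$ with probability at least $1/N$, and disappears at $t$. Each block therefore removes the mark with probability at least $1/(2N)$. ∎

*Proof of Theorem 1(d).* By Lemma 6, a warm-up of $H'=O(N^2\log(N/\varepsilon))$ periods brings the system within $\varepsilon'/2$ of its steady state. Simulating one period takes $O(N)$ operations, since we can skip idle time. The Dvoretzky–Kiefer–Wolfowitz inequality [13] states that the empirical distribution function of $r$ independent samples has uniform error above $z$ with probability at most $2e^{-2rz^2}$. Hence $O(\varepsilon'^{-2})$ independent samples of $\min\{R,H+1\}$ suffice. ∎

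It remains to account for the root of (5). By (7), it lies in the interval where $\min_b(\kappa+D_b)\in[qN,\rho_0N]$, and on this interval $P'\le1/(q^2N)$. Any approximate root $\tilde\kappa$ is the exact root for the service rate $\tilde\mu=N(1-P(\tilde\kappa))$.

Poisson processes with rates $\mu$ and $\tilde\mu$ can be coupled to agree on $[-H',H]$, except with probability $|\mu-\tilde\mu|(H+H')$. By Lemma 6, the two functions $S$ then differ on $[0,H]$ by at most this amount plus $\varepsilon'$. It is therefore enough to perform $O(\log(N/\varepsilon))$ bisection steps, each costing $O(N)$, and to run Sec. V-A with rate $\tilde\mu$ and $\varepsilon$ reduced by a constant factor. This completes the proof of Theorem 1.

### D. FIFO Queuing

Under FIFO, the chain of [1] has only $N+1$ states per generation instant, so its size is already polynomial. Its average AoI can also be made exact. The row sums of $M$ are at most $\mathbb P(\Pi(0,1]<N)<1$ under FIFO, and at most $e^{-a}$ under GPS. For both policies, (1) and (4) thus give

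$$\bar\Delta=\frac12+\alpha(I-M)^{-1}\int_0^1\beta(t)\,dt. \tag{22}$$

This requires one linear system and no diagonalization.

## VI. Design Results

We now use Theorem 2 to determine how much the offsets can affect an overloaded GPS server.

**Corollary 1.** Fix $\rho>1$ and let $q=1-1/\rho$. The following statements hold up to errors $O(1/N)$, uniformly in the offsets.

1. Every client has $\sigma=1/\rho$ and $\mathbb P(\Psi>1+j)=q^j$ for all integers $j\ge0$.
2. At every threshold, the PAoI violation probability of every client is at most its value in the synchronized system.
3. Every client has $\frac12+\rho\sqrt q\le\bar\Delta\le\rho$, and both bounds are attained as $N\to\infty$.
4. The mean of $\bar\Delta$ over the clients is at least $\frac12+1/\ln(1/q)$, and equally spaced clients attain this value.

*Proof.* Write $f=e^{-v}$. Since $f(t+1)=qf(t)$, (1) and (14) give $\sigma=a+O(1/N)$ and $\mathbb P(\Psi>1+t)=f(t)+O(1/N)$. This proves the first claim.

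The quantity $-f'=\mu f/\bar X$ is constant in gaps and decreases at generation instants, so $f$ is convex. Hence $f(t)\le1-at$ on $[0,1]$. By Sec. IV, this proves the second claim, as well as the upper bound in the third and its attainment.

Let $s=-f'(0^+)$. Convexity and $f'(1^+)=qf'(0^+)$ give $a\le s\le a/q$ and
$$f(t)\ge\max\{1-st,\;q+qs(1-t)\}\quad\text{on }[0,1].$$
The area under this maximum is $(qs/a+a/s)/2\ge\sqrt q$, which gives the lower bound. To attain it, put the tagged client alone at phase 0 and all the others at phase $(\sqrt q-q)/a$. By (5), the ratio of the two slopes of $f$ then tends to $q$, and the area tends to $\sqrt q$.

Finally, the function $f$ of client $i$ is $p_i$ over one period starting at its generation instant. The sum of the areas over the clients is thus $\int_0^1\bar X\,dt$. Since $\int_0^1\mu\,dt/\bar X=W$, the Cauchy–Schwarz inequality gives $\int_0^1\bar X\,dt\ge\mu/W$. With equal spacing, $\bar X$ varies by less than 1, so $\int_0^1\bar X\,dt\le\mu/W+1$. This proves the last claim. ∎

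The table evaluates these limits, in frame periods.

| Load $\rho$ | Best-placed client | Equal spacing | Synchronized |
|---|---|---|---|
| 1.05 | 0.729 | 0.828 | 1.050 |
| 1.25 | 1.059 | 1.121 | 1.250 |
| 2 | 1.914 | 1.943 | 2.000 |

Staggering the clients matters most when the overload is mild. At $\rho=2$ and for large $N$, no choice of offsets can separate the average ages of two clients by more than 4.5%. For overloaded servers, this extends the robustness observed in [1] for one drifting client to arbitrary offsets.

## VII. Conclusion

We showed that the age metrics of a GPS server with periodic clients and exponential processing times can be approximated in polynomial time for arbitrary offsets. The algorithm is deterministic at every fixed load other than 1, and at fixed overload it reaches any inverse polynomial error in nearly linear time.

The guarantees for overload are asymptotic, and we did not optimize their constants. Lemma 4 applies only when $N\ge120^4K/q^6$, and smaller systems fall back on (4). The closed form of Theorem 2 and the underload formula of Lemma 5 are the simplest results to use in practice.

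Two questions remain open. We have no deterministic polynomial-time algorithm that covers the whole window $|\rho-1|<N^{-1/7}$, and we do not know whether the exact GPS distributions can be computed in polynomial time. General processing time distributions are another natural direction.
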